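# HOW MANY BITS DOES A SUBSPACE TRACKER NEED? A SHARP TRADE-OFF UNDER SLOW DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a subspace can be tracked when only $M$ bits are kept from one sample to the next. The data are Gaussian with two known covariance eigenvalues. The subspace, of rank $L$ in $\mathbb R^N$, has $d=L(N-L)$ degrees of freedom, each drifting by about $\sigma$ per sample. We fix $N$, $L$ and the eigenvalues and let $\sigma\to0$. Merely writing down an estimate of optimal accuracy then takes about $db_0$ bits, where $b_0=\frac12\log_2(1/\sigma)$.

We prove that every tracker with $(d+k)b_0$ bits, $0<k\le d$, has asymptotically at least $\sqrt{d/k}$ times the optimal error power. For every integer $k$ we construct a time-invariant randomized tracker that attains this factor, with a lower-order number of additional bits. Optimal tracking thus takes *twice* the memory needed for its output. The bound covers signal and noise subspaces, every number format and unlimited computation.

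## 1. INTRODUCTION

### 1.1 Problem definition

Doukopoulos and Moustakides [1] assess the Data Projection Method (DPM) and its fast version (FDPM) by convergence rate, steady state error power and behavior under roundoff. Their formula for the error power is proportional to the step size. On a real machine, however, small steps are eventually lost in rounding. We show that this reflects a limit on all trackers.

Let $\mathcal G$ be the set of orthogonal projectors of rank $L$ in $\mathbb R^N$, $1\le L<N$. It is a manifold of dimension $d=L(N-L)$. Put

$$D(\mathbf P,\mathbf P')=\tfrac12\|\mathbf P-\mathbf P'\|_F^2=L-\operatorname{tr}(\mathbf P\mathbf P').$$

The subspace of interest is a Markov chain on $\mathcal G$. The projector $\mathbf P(0)$ is uniform and, relative to the uniform measure, $\mathbf P(n)$ has conditional density proportional to

$$\exp\{-D(\mathbf P(n),\mathbf P(n-1))/2\sigma^2\}.\tag{1}$$

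Every $\mathbf P(n)$ is then uniform. Given the whole path, the observations $\mathbf y(n)$ are independent, centered and Gaussian, with covariance

$$\mathbf R(n)=\lambda_1\mathbf P(n)+\lambda_0(\mathbf I-\mathbf P(n)).\tag{2}$$

Here $\lambda_0,\lambda_1>0$ are distinct and known. We are tracking a signal subspace if $\lambda_1>\lambda_0$ and a noise subspace otherwise.

A *tracker with $M$ bits* has a state $s(n)$ that takes at most $2^M$ values. It starts from a fixed state and computes $s(n)$ from $s(n-1)$, the exact sample $\mathbf y(n)$, the time $n$ and fresh random numbers. This computation is unrestricted. The output $\mathbf U_L(n)\in\mathbb R^{N\times L}$ is a function of $s(n)$ and $n$, and need not be orthonormal. With $\hat{\mathbf P}(n)=\mathbf U_L(n)\mathbf U_L^t(n)$, the error power of [1] and its steady state value are

$$e_p(n)=\mathbb E\|\hat{\mathbf P}(n)-\mathbf P(n)\|_F^2,\qquad e_\infty=\limsup_{n\to\infty}e_p(n).$$

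Our question is:

> *For slow drift, how small can $e_\infty$ be made with $M$ bits?*

All asymptotic notation refers to $\sigma\to0$, with $N,L,\lambda_0,\lambda_1$ fixed. Entropies are in nats. We write

$$\kappa=\frac{(\lambda_1-\lambda_0)^2}{\lambda_0\lambda_1},\qquad e_*=\frac{2d\sigma}{\sqrt\kappa},\qquad \ell=\ln\frac1\sigma,\qquad b_0=\frac12\log_2\frac1\sigma .$$

The benchmark $e_*$ is suggested by Theorem 2 of [1]. For the spectrum (2), that theorem gives the error power $\gamma d/\kappa$, where $\gamma$ is the convergence rate. Adding the usual lag term $d\sigma^2/\gamma$ and minimizing over $\gamma$ gives $e_*$. This calculation is only motivation; our theorems show that $e_*$ is the optimum.

Theorems 1 and 2 below answer the question as follows. For every integer $1\le k\le d$, the best error power with $(d+k+o(1))b_0$ bits is

$$(1+o(1))\sqrt{d/k}\;e_* .$$

### 1.2 Literature review

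That gradient algorithms need extra digits in their coefficients is classical [2, 3], but these analyses concern specific recursions. For subspace estimation the closest work is by Dasgupta, Kumar, Pandey and Sarkar [4]. They analyze quantized versions of Oja's algorithm and prove lower bounds from the distance between the target and the quantization grid. Such bounds account for the $db_0$ bits of the output and do not detect the other $kb_0$. Lower bounds under drift, such as [5], do not involve the memory size.

The statistical theory of finite memory goes back to Hellman and Cover [6]. Leighton and Rivest [7] showed that the best time-invariant machine with $S$ states estimates a fixed coin bias with mean square error of order $1/S$, rather than $1/S^2$. Jain and Tyagi [8] explained this by showing that only some of the states are available for resolving nearby parameter values. We use a similar division of the memory.

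Braverman, Garg and Woodruff [9] proved that $k$ majority computations on $n$ coin flips each need $\Omega(k\log n)$ bits. In our problem the trivial bound already has the right order, so the leading constant is the whole question. Lemma 1 is an inequality of their type with the sharp constant. To our knowledge, neither this lemma nor the resulting trade-off has appeared before.

Several tools are borrowed. Bounding Fisher information through conditional expectations of the score follows [10], and the Bayesian Cramér–Rao argument on paths follows [11]. We use the identity of Guo, Shamai and Verdú [12], and a finite-scale version of the MMSE dimension of [13]. Our tracker combines random partial updates [14], geodesic steps [15] and a probabilistic counter [16].

## 2. A LOWER BOUND FOR ALL TRACKERS

### 2.1 Properties of the model

The conditional mean of $\mathbf P(n+1)$ has trace $L$ and is invariant under the orthogonal maps that preserve $\mathbf P(n)$. Hence

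$$\mathbb E[\mathbf P(n+1)\mid\mathbf P(n)]=\alpha\mathbf P(n)+(1-\alpha)\tfrac LN\mathbf I\tag{3}$$

for a constant $\alpha$. In normal coordinates $x\in\mathbb R^d$ we have $D=\|x\|^2+O(\|x\|^4)$. Laplace's method applied to (1) therefore gives

$$(1-\alpha)\tfrac dN=\mathbb E\,D(\mathbf P(n+1),\mathbf P(n))=(1+o(1))d\sigma^2.\tag{4}$$

Iterating (3), we find for $\hat{\mathbf P}\in\mathcal G$ and all $j\ge0$

$$\mathbb E[D(\mathbf P(n+j),\hat{\mathbf P})\mid\mathbf P(n)]\le D(\mathbf P(n),\hat{\mathbf P})+(1+o(1))\,jd\sigma^2.\tag{5}$$

Let $\mathbf P=\mathbf U\mathbf U^t$ with $[\mathbf U\ \mathbf U_\perp]$ orthogonal, and let $\mathbf P'\in\mathcal G$ have principal angles $\theta_i$ with $\mathbf P$. Then $D=D(\mathbf P,\mathbf P')=\sum\sin^2\theta_i$ and $\|\mathbf U_\perp^t\mathbf P'\mathbf U\|_F^2=\sum\sin^2\theta_i\cos^2\theta_i$. Thus

$$D(1-D)\le\|\mathbf U_\perp^t\mathbf P'\mathbf U\|_F^2\le D.\tag{6}$$

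Let $\boldsymbol\Omega_a$ run over the matrices $\mathbf e_i\mathbf e_j^t-\mathbf e_j\mathbf e_i^t$, $i<j$. Write $[\cdot,\cdot]$ for the commutator and $\langle\cdot,\cdot\rangle$ for the trace inner product. For symmetric $\mathbf E$,

$$\sum_a\langle\mathbf E,[\boldsymbol\Omega_a,\mathbf P]\rangle^2=4\|\mathbf U_\perp^t\mathbf E\mathbf U\|_F^2\le2\|\mathbf E\|_F^2,\tag{7}$$

$$\sum_a[\boldsymbol\Omega_a,[\boldsymbol\Omega_a,\mathbf P]]=2L\mathbf I-2N\mathbf P.\tag{8}$$

Both sums are unchanged by an orthogonal change of the basis $\mathbf e_i$, so it suffices to check them for diagonal $\mathbf P$.

Finally, a Frobenius ball of radius $\rho$ meets $\mathcal G$ in measure $O(\rho^d)$, and $\mathcal G$ has a $\rho$-net with $O(\rho^{-d})$ points.

### 2.2 How much of a sum can a state retain?

We use the Donsker–Varadhan inequality in the following form. If $X'$ is a copy of $X$ independent of $Y$, then

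$$I(X;Y)\ge\mathbb E f(X,Y)-\mathbb E\ln\mathbb E[e^{f(X',Y)}\mid Y].\tag{9}$$

**Lemma 1** *Let $s_0,y_1,\dots,y_m$ be independent, let $s_i=f_i(s_{i-1},y_i)$, and suppose that every $s_i$ takes finitely many values. Let $\xi_i\in\mathbb R^q$ be a function of $y_i$ with mean zero, $\|\xi_i\|\le B$ and covariance at most $a_i\mathbf I$. Then, for $B\le r_0<r_1$,*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^m\xi_i\,\Big|\,s_m\Big]\Big\|^2\le\frac{\sum_{i=1}^m a_iH(s_{i-1})}{\ln(r_1/r_0)}+2r_1^2H(s_m)+\frac{C_q\,mB^3}{r_0},\tag{10}$$

*where $C_q$ depends only on $q$.*

**Proof:** Let $Z$ be an independent standard Gaussian vector. For a bounded random vector $v$ and a scale $r$, define

$$i_r(v)=I(v;v+rZ),\qquad \delta_r(v)=r^{-2}\,\mathbb E\|v-\mathbb E[v\mid v+rZ]\|^2,$$

$$\Psi_r(v)=\tfrac12\mathbb E\|v\|^2-r^2i_r(v).$$

Note that $i_r(v)=h(v+rZ)-h(rZ)$, where $h$ is differential entropy. The identity of [12] states that $r\,\partial_ri_r(v)=-\delta_r(v)$. For discrete $v$ it gives

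$$\int_{r_0}^{r_1}\delta_r(v)\,\frac{dr}r\le i_{r_0}(v)\le H(v).\tag{11}$$

*Step 1: conditioning does not increase $\Psi_r$.* Let $v'$ be a conditional expectation of a bounded vector $w$, and let $p$ be the density of $v'+rZ$. The function

$$F(x)=\tfrac12\|x\|^2+r^2\ln p(x)=r^2\ln\mathbb E\,e^{(x^tv'-\|v'\|^2/2)/r^2}+\text{const}$$

is convex. Jensen's inequality gives $\mathbb EF(v'+rZ)\le\mathbb EF(w+rZ)$. Moreover $\mathbb E\ln p(v'+rZ)=-h(v'+rZ)$, while $\mathbb E\ln p(w+rZ)\le-h(w+rZ)$ because relative entropy is nonnegative. Hence

$$\Psi_r(v')\le\Psi_r(w).\tag{12}$$

*Step 2: the effect of one sample.* Let $\xi$ be independent of $v$, with mean zero, $\|\xi\|\le B\le r$ and covariance $\mathbf A\preceq a\mathbf I$. Put

$$X=v+rZ,\qquad\zeta(x)=\mathbb E[Z\mid X=x],\qquad\boldsymbol\Gamma=\mathbb E\,\zeta(X)\zeta(X)^t,\qquad\beta=B/r.$$

Since $Z-\zeta(X)=-(v-\mathbb E[v\mid X])/r$, the matrix $\mathbf I-\boldsymbol\Gamma$ is positive semidefinite with trace $\delta_r(v)$. Also $\mathbb E\zeta(X)=0$ and $\mathbb E\,\zeta(X)Z^t=\boldsymbol\Gamma$. By Jensen's inequality, the moments of $\|\zeta(X)\|$ are bounded by those of $\|Z\|$.

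For fixed $u$ with $\|u\|\le B$, shifting the Gaussian gives

$$\mathbb E\phi(X+u)=\mathbb E[\phi(X)\Lambda_u],\qquad\Lambda_u=e^{u^tZ/r-\|u\|^2/2r^2}.$$

In $L^2$ we have $\|\Lambda_u-1\|=O(\beta)$ and $\|\Lambda_u-1-u^tZ/r\|=O(\beta^2)$. The constants in this step depend only on $q$.

Take $f(u,x)=u^t\zeta(x)/r$. The second of these estimates and Cauchy–Schwarz yield

$$\mathbb Ef(\xi,X+\xi)=r^{-2}\operatorname{tr}(\mathbf A\boldsymbol\Gamma)+O(\beta^3).$$

For fixed $x$, the variable $f(\xi,x)$ is centered and bounded by $\beta\|\zeta(x)\|$. Taylor's formula for its cumulant generating function gives

$$\ln\mathbb E\,e^{f(\xi,x)}\le\frac{\zeta(x)^t\mathbf A\zeta(x)}{2r^2}+O(\beta^3\|\zeta(x)\|^3).$$

By the first estimate on $\Lambda_u$, the average of the right side over the law of $X+\xi$ is $\operatorname{tr}(\mathbf A\boldsymbol\Gamma)/2r^2+O(\beta^3)$. Inequality (9) now shows that

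$$i_r(v+\xi)-i_r(v)=I(\xi;X+\xi)\ge\frac{\operatorname{tr}(\mathbf A\boldsymbol\Gamma)}{2r^2}-O(\beta^3).$$

Consequently

$$\Psi_r(v+\xi)-\Psi_r(v)\le\tfrac12\operatorname{tr}\big(\mathbf A(\mathbf I-\boldsymbol\Gamma)\big)+O(B^3/r)\le\tfrac a2\,\delta_r(v)+O(B^3/r).\tag{13}$$

*Step 3: summing over time and scale.* Let $v_i=\mathbb E[\xi_1+\dots+\xi_i\mid s_i]$, with $v_0=0$. The vector $\xi_i$ is independent of $v_{i-1}$. Conditioning first on $(s_{i-1},y_i)$ shows that $v_i=\mathbb E[v_{i-1}+\xi_i\mid s_i]$. Apply (12) and (13) at every step, and use $i_r(v_m)\le H(s_m)$. This gives

$$\mathbb E\|v_m\|^2\le\sum_ia_i\,\delta_r(v_{i-1})+2r^2H(s_m)+O(mB^3/r).$$

Average with $\ln r$ uniform on $[\ln r_0,\ln r_1]$ and apply (11). ∎

The leading constant in (10) is sharp. A counter that sums $m$ random signs has entropy at most $\frac12\ln m+O(1)$ and makes the left side equal to $m$. With $r_0=\ln m$ and $r_1=\sqrt m/\ln m$, the right side is $m+o(m)$ as $m\to\infty$.

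### 2.3 The bound on the error power

The memory has two jobs: it must locate the subspace, and it must accumulate new evidence. Lemma 1 will be applied conditionally on the true path, so that only the entropy left over from the first job is available for the second.

**Theorem 1** *Under (1) and (2), let $0<k\le d$ be real. Every family of trackers with $M\le(d+k+o(1))b_0$ bits satisfies*

$$\liminf_{\sigma\to0}\frac{e_\infty}{e_*}\ge\sqrt{\frac dk}.\tag{14}$$

*If $M\le(d+o(1))b_0$, then $e_\infty/e_*\to\infty$. For any finite memory sizes, the lower limit is at least one.*

**Proof:** We may pass to a sequence $\sigma\to0$ along which $e_\infty\le C\sigma$, since otherwise there is nothing to prove. Fix $c>0$, put $m=\lceil c/\sigma\rceil$, and take $n$ so large that $e_p(i)\le2C\sigma$ for $n-m\le i\le n$. Let $\mathcal P=(\mathbf P(0),\dots,\mathbf P(n))$.

*Step 1: the entropy left over.* Apply (9) to $\mathbf P(i)$ and $s(i)$, with $f=-\|\hat{\mathbf P}(i)-\mathbf P(i)\|_F^2/\sigma$. The bound on the measure of balls shows that $\int_{\mathcal G}e^{-\|\mathbf E-\mathbf P\|_F^2/\sigma}d\mathbf P=O(\sigma^{d/2})$, uniformly in $\mathbf E$. Hence $I(\mathbf P(i);s(i))\ge\frac d2\ell-O(1)$. For $n-m\le i\le n$ it follows that

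$$H(s(i)\mid\mathcal P)\le M\ln2-I(\mathbf P(i);s(i))\le(k+o(1))\,\ell/2.\tag{15}$$

*Step 2: perturbing the path.* Let $u:[0,c]\to[0,1]$ be smooth, with $u(0)=0$ and $u(c)=1$. Put $u_i=u(c(i-n+m)/m)$ for $i\ge n-m$, and $u_i=0$ for earlier $i$. Denote by $\partial_a$ the derivative at $\eta=0$ under the simultaneous substitutions

$$\mathbf P(i)\mapsto e^{\eta u_i\boldsymbol\Omega_a}\mathbf P(i)e^{-\eta u_i\boldsymbol\Omega_a}.$$

These substitutions preserve the uniform measure on paths.

Let $\pi(\mathcal P)$ be the density of the path, and $w(s\mid\mathcal P)$ the conditional law of $s(n)$. Gaussian densities are smooth and positive, so each $w(s\mid\cdot)$ is either smooth and positive or identically zero. Define

$$J_\pi=\sum_a\mathbb E(\partial_a\ln\pi)^2,\qquad J_w=\sum_a\mathbb E(\partial_a\ln w)^2.$$

Take $\phi_a=\langle\hat{\mathbf P}(n),[\boldsymbol\Omega_a,\mathbf P(n)]\rangle$, regarded as a function of $s(n)$ and $\mathcal P$. Integration by parts gives

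$$\mathbb E\,\partial_a\phi_a=-\mathbb E[\phi_a(\partial_a\ln\pi+\partial_a\ln w)].$$

The two scores on the right are orthogonal, because the second has mean zero given $\mathcal P$. By (8),

$$\sum_a\mathbb E\,\partial_a\phi_a=\mathbb E\langle\hat{\mathbf P}(n),2L\mathbf I-2N\mathbf P(n)\rangle=-2d+O(\sqrt\sigma).$$

Since $\langle\mathbf P,[\boldsymbol\Omega_a,\mathbf P]\rangle=0$, relation (7) gives $\sum_a\mathbb E\phi_a^2\le2e_p(n)$. By Cauchy–Schwarz,

$$e_p(n)\ge\frac{(2-o(1))\,d^2}{J_\pi+J_w}.\tag{16}$$

*Step 3: the information in the prior.* From (1),

$$\partial_a\ln\pi=\frac1{2\sigma^2}\sum_i(u_i-u_{i-1})\langle[\boldsymbol\Omega_a,\mathbf P(i)],\mathbf P(i-1)\rangle.$$

By (3) the summands are martingale differences. Relations (7), (6) and (4) then give

$$J_\pi\le(1+o(1))\frac d{\sigma^2}\sum_i(u_i-u_{i-1})^2=(1+o(1))\frac d\sigma\int_0^c(u')^2.\tag{17}$$

*Step 4: the information in the state.* Differentiating the Gaussian likelihood, we obtain

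$$(\partial_a\ln w)_a=\mathbb E\Big[\sum_iu_ig_i\,\Big|\,s(n),\mathcal P\Big],$$

where $g_i$ has components $\frac12(\lambda_0^{-1}-\lambda_1^{-1})\,\mathbf y^t(i)[\boldsymbol\Omega_a,\mathbf P(i)]\mathbf y(i)$.

In a basis adapted to $\mathbf P(i)$, the nonzero components are the $d$ variables $\pm(\lambda_0^{-1}-\lambda_1^{-1})y_jy_l$ with $j\le L<l$. They are uncorrelated and have variance $\kappa$. Given $\mathcal P$, the vectors $g_i$ are therefore independent and symmetric, with covariance at most $\kappa\mathbf I$ and $\mathbb E\|g_i\|^2=d\kappa$. The law of $\|g_i\|$ does not depend on $\mathcal P$.

Fix $B$ and put $\xi_i=u_ig_i\mathbf 1\{\|g_i\|\le B\}$. Apply Lemma 1 to the last $m$ steps, conditionally on $\mathcal P$, including the tracker's random numbers in the inputs $y_i$. Use

$$a_i=\kappa u_i^2,\qquad r_0=\ell,\qquad r_1=\sigma^{-1/2}/\ell,$$

so that $\ln(r_1/r_0)=(\frac12-o(1))\ell$. Average over $\mathcal P$ and insert (15). The last two terms of (10) are $O(1/\sigma\ell)$, so

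$$\mathbb E\Big\|\mathbb E\Big[\sum_i\xi_i\,\Big|\,s(n),\mathcal P\Big]\Big\|^2\le\frac1\sigma\Big(k\kappa\int_0^cu^2+o(1)\Big).$$

The discarded sum $\sum_i(u_ig_i-\xi_i)$ has second moment at most $m\,\mathbb E[\|g_1\|^2;\|g_1\|>B]$. Use the triangle inequality in $L^2$, let $\sigma\to0$, and then let $B\to\infty$. We obtain

$$\limsup\sigma J_w\le k\kappa\int_0^cu^2.\tag{18}$$

*Step 5: choosing the perturbation.* Take $u(x)=\sinh(\omega x)/\sinh(\omega c)$ with $\omega=\sqrt{k\kappa/d}$. Then

$$\int_0^c\big(d(u')^2+k\kappa u^2\big)=\sqrt{dk\kappa}\,\coth(\omega c).$$

Insert (17) and (18) in (16) and let $c\to\infty$. This proves (14).

The second assertion follows by applying (14) with arbitrarily small $k$. For the last one, Jensen's inequality gives $J_w\le d\kappa\sum_iu_i^2$ whatever the memory size, and this is (18) with $k=d$. ∎

## 3. A TRACKER THAT MEETS THE BOUND

### 3.1 The algorithm

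Fix an integer $1\le k\le d$. The tracker stores its estimate at roughly output precision and accumulates the DPM correction in only $k$ directions at a time. Put

$$\gamma=\sigma\sqrt{\kappa d/k},\qquad\tau=\lceil1/(\sigma\ell)\rceil.$$

The estimate $\hat{\mathbf P}$ belongs to a fixed net of $\mathcal G$ with Frobenius mesh $\sqrt\sigma/\ell^2$. Each net point is assigned an orthogonal matrix $[\mathbf U\ \mathbf U_\perp]$ with $\hat{\mathbf P}=\mathbf U\mathbf U^t$, and $\mathbf U$ is the output. Time is divided into blocks, during each of which the estimate is held fixed.

*Accumulation.* At the start of a block, choose uniformly $k$ of the $d$ positions in an $(N-L)\times L$ matrix, and set $\mathbf A=\mathbf 0$. For each sample form

$$\mathbf x=\frac{(\mathbf U_\perp^t\mathbf y)(\mathbf U^t\mathbf y)^t}{\lambda_1-\lambda_0}\tag{19}$$

and add its $k$ chosen entries to $\mathbf A$. The sign of the denominator selects the subspace type, as the sign of the step does in DPM.

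Round each updated entry at random, without bias, to one of its two neighbors in the floating-point grid

$$\{\pm\sqrt\tau\,((1+\epsilon)^j-1):j\ge0\},\qquad\epsilon=\frac1{\ell\sqrt\tau}.$$

The grid stops at the first points beyond $\pm\sigma^{-3}$, where values are clipped.

*Update.* At the end of the block, replace $\hat{\mathbf P}$ by the net point nearest to

$$\mathbf P^+=e^{\boldsymbol\Omega}\hat{\mathbf P}e^{-\boldsymbol\Omega},\qquad\boldsymbol\Omega=\gamma(\mathbf U_\perp\mathbf A\mathbf U^t-\mathbf U\mathbf A^t\mathbf U_\perp^t).\tag{20}$$

*Safeguard.* Let $\tilde{\mathbf P}$ be the average, over the last $\lceil\ell^8\rceil$ samples of the block, of

$$\mathbf 1\{\|\mathbf y\|\le\ell\}\,(\mathbf y\mathbf y^t-\lambda_0\mathbf I)/(\lambda_1-\lambda_0),$$

with the entries of each term rounded to multiples of $\ell^{-2}$. If the updated estimate is farther than $4/\ell$ from $\tilde{\mathbf P}$, replace it by the net point nearest to $\tilde{\mathbf P}$.

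*Timing.* At every instant toss a coin with success probability $\lceil\ell^2\rceil/\tau$. A block ends $\lceil\ell^8\rceil$ samples after its $\lceil\ell^2\rceil$-th success. No external clock is used.

### 3.2 Behavior of the estimates

**Theorem 2** *Under (1) and (2), for every integer $1\le k\le d$, this time-invariant randomized tracker uses $(d+k)b_0+O(\log\ell)$ bits and satisfies*

$$e_\infty\le(1+o(1))\sqrt{d/k}\;e_*.$$

**Proof:** The net index takes $db_0+O(\log\ell)$ bits. The grid has $O(\ell/\epsilon)$ points, so each of the $k$ accumulators takes $b_0+O(\log\ell)$ bits. The chosen positions, the safeguard sum and the counters take $O(\log\ell)$ bits.

Condition on the timing coins and consider a block of length $T\in[\tau/2,2\tau]$. Note that $\gamma T$ has order $1/\ell$. Number the instants of the block $1,\dots,T$, with $0$ the end of the preceding block, and put

$$D_j=D(\mathbf P(j),\hat{\mathbf P}),\qquad\mathbf z_j=\mathbf U_\perp^t\mathbf P(j)\mathbf U.$$

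In Steps 1–3 we also condition on the past at time $0$, before the positions are drawn. All estimates are uniform in $T$ and in that past.

*Step 1: the safeguard.* By (5) and Markov's inequality, the last $\lceil\ell^8\rceil$ projectors all lie within $\ell^{-2}$ of $\mathbf P(T)$, except with probability $O(\sigma^2\ell^{20})$. Truncation and rounding bias each term of $\tilde{\mathbf P}$ by $O(\ell^{-2})$. Given the path, the terms are independent with entries $O(\ell^2)$. Hoeffding's inequality therefore gives $\|\tilde{\mathbf P}-\mathbf P(T)\|_F\le1/\ell$, except with total probability $O(\sigma^{3/2})$.

On this event a replacement occurs only if the error exceeds $3/\ell$, and it leaves an error below $3/\ell$. Thus the safeguard does not increase the error, and the block ends with $D\le13/\ell^2$.

*Step 2: the accumulators.* Assume $D_0\le13/\ell^2$, and for the moment use the infinite grid. Given the path, (19) has mean $\mathbf z_j$. The variance of each of its entries is a smooth function of $\mathbf P(j)$, equal to $1/\kappa$ at $\hat{\mathbf P}$. Hence this variance is $1/\kappa+O(\sqrt{D_j})$.

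By (5) and (6), every partial sum of one entry over the block has second moment at most

$$V_0=(1+o(1))T/\kappa+T^2D_0.$$

Here the drift contributes $O(T^3\sigma^2)=o(T)$.

Given the data and the path, the rounding errors are martingale differences. Rounding a number $x$ adds variance at most $\epsilon^2(x^2+\tau)/2$. The largest second moment $V$ of an accumulator during the block therefore obeys

$$V\le V_0+T\epsilon^2(V+\tau)/2\le V_0+(V+\tau)/\ell^2.$$

It follows that

$$\mathbb E\|\mathbf A\|_F^2\le(1+o(1))kT/\kappa+2kT^2D_0.\tag{21}$$

Chebyshev's inequality also shows that clipping has probability $O(T^3\sigma^6)=O(\sigma^3)$. Since $D\le L$, ignoring it changes the expected error by $O(\sigma^3)$.

By (3), $\mathbb E[\mathbf z_{j+1}\mid\mathbf P(j)]=\alpha\mathbf z_j$. Using Jensen's inequality, (4) and (6), we obtain

$$\mathbb E\langle\mathbf z_T,\mathbf A\rangle=\frac kd\sum_{j=1}^T\alpha^{T-j}\,\mathbb E\|\mathbf z_j\|_F^2\ge\frac kdT\alpha^{2T}\|\mathbf z_0\|_F^2\ge(1-o(1))\frac kdTD_0.\tag{22}$$

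*Step 3: one block.* In the basis $[\mathbf U\ \mathbf U_\perp]$,

$$[\boldsymbol\Omega,[\boldsymbol\Omega,\hat{\mathbf P}]]=2\gamma^2\operatorname{diag}(-\mathbf A^t\mathbf A,\ \mathbf A\mathbf A^t).$$

For every projector $\mathbf P$, the second derivative of $x\mapsto\operatorname{tr}(\mathbf Pe^{x\boldsymbol\Omega}\hat{\mathbf P}e^{-x\boldsymbol\Omega})$ is therefore at least $-2\gamma^2\|\mathbf A\|_F^2$. Hence

$$D(\mathbf P(T),\mathbf P^+)\le D_T-2\gamma\langle\mathbf z_T,\mathbf A\rangle+\gamma^2\|\mathbf A\|_F^2.$$

Take expectations, insert (5), (21) and (22), and use $\gamma^2k/\kappa=d\sigma^2$. We find

$$\mathbb E\,D(\mathbf P(T),\mathbf P^+)\le\Big(1-(2-o(1))\frac kd\gamma T\Big)D_0+(2+o(1))\,d\sigma^2T.\tag{23}$$

Because $\sqrt D$ is a metric, rounding to the net replaces an error $D$ by at most

$$(1+\ell^{-2})D+(1+\ell^2)\sigma/\ell^4.$$

Now $\ell^{-2}=o(\gamma T)$, while $\sigma/\ell^2$ and $\sigma^{3/2}$ are both $o(\sigma^2T)$. So (23) remains valid after rounding, clipping and the safeguard.

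*Step 4: steady state.* Fix a large $n$ and consider the preceding $\sigma^{-2}$ instants. By Chernoff's bound, except with probability $\sigma^{-2}e^{-\Omega(\ell^2)}=o(\sigma)$, every interval of $\lfloor\tau/2\rfloor$ instants in this window has fewer than $\lceil\ell^2\rceil$ successes, and every interval of $\lceil3\tau/2\rceil$ instants has at least that many.

On this event every complete block in the window has length in $[\tau/2,2\tau]$, and at most $2\tau$ instants at either end lie outside complete blocks. After the first complete block, Step 1 shows that $D_0\le13/\ell^2$ except with probability $O(\sigma^{3/2})$. Thus (23) holds with $D_0$ replaced by its mean.

Iterating (23) across the window damps the initial error by $e^{-\Omega(1/\sigma)}$. At the last block end, the mean of $D$ is at most

$$(1+o(1))\frac{d\sigma^2}{\gamma k/d}=(1+o(1))\frac{d\sigma}{\sqrt\kappa}\sqrt{\frac dk}.$$

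By (5), the remaining instants add $O(\sigma^2\tau)=o(\sigma)$. Since $e_p=2\,\mathbb ED$, the theorem follows. ∎

### 3.3 Consequences for the word length

**Corollary 1** *Under (1) and (2), fix $c\ge1$. If $e_\infty\le(c+o(1))e_*$, then*

$$M\ge(1+c^{-2}-o(1))\,d\,b_0.$$

*This is sharp whenever $d/c^2$ is an integer. If the only memory of the tracker is an $N\times L$ array of $b$-bit words, as in FDPM, then*

$$b\ge(1-L/N)(1+c^{-2}-o(1))\,b_0.$$

**Proof:** Otherwise Theorem 1 applies along a sequence $\sigma\to0$ with some $k<d/c^2$, which is a contradiction. Sharpness is Theorem 2. For the last statement take $M=NLb$. ∎

For $c=1$ and $L\ll N$, each word must have nearly $2b_0$ bits, although only about $b_0$ of its digits are accurate. No change of recursion, rounding rule or number format removes the other half.

For the dimensions $N=8$, $L=4$ used in [1], we have $d=16$, and the asymptotic trade-off includes the following points.

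| Memory, relative to $db_0$ | $1$ | $17/16$ | $5/4$ | $2$ |
|---|---|---|---|---|
| Best $e_\infty/e_*$ | $\infty$ | $4$ | $2$ | $1$ |

## 4. CONCLUSION

For Gaussian data with two known eigenvalues and slow isotropic drift, the memory of a subspace tracker divides into $db_0$ bits for the estimate and $b_0$ bits for each direction in which it is learning. With $k$ such directions, the best error power is $\sqrt{d/k}$ times the optimum. In particular, the accuracy suggested by the analysis of [1] requires twice the memory of the output, for every algorithm.

The results are asymptotic in $\sigma$ for fixed dimensions. The tracker of Section 3 is designed for memory, and we do not claim $O(NL)$ operations per sample for it. For noninteger $k>1$ our bounds leave the best factor between $\sqrt{d/k}$ and $\sqrt{d/\lfloor k\rfloor}$, and for $0<k<1$ we have only the lower bound.
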